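# LIMITS OF BLOCK NUMBER DETERMINATION FOR COVARIANCE MATRIX WITH BLOCKWISE CORRELATION STRUCTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many blocks of a $p\times p$ blockwise correlation matrix can be counted exactly from $n$ observations, when the memberships are unknown and the variances are arbitrary. We assume that no block is much smaller than average, that the matrix of block correlations is uniformly positive definite, and that within-block correlations stay away from one. For Gaussian data and every fixed $n\ge4$, the answer is $(\log p)^{n-1+o(1)}$. We prove a minimax lower bound and construct an estimator that attains its exponent. For i.i.d. innovations with an unknown law having exponential-type tails, a kernel rank estimator counts up to $c\log p/\log\log p$ blocks from four observations. In both models, for large $p$ and every upper bound $2\le\bar K\le p$ on the block number, the minimax sample size is of order $1+\log\bar K/\log(e\log p/\log\bar K)$.

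## 1 INTRODUCTION

A blockwise correlation structure sorts $p$ variables into $K$ groups. The correlation of two variables depends only on their groups, while each variable keeps its own variance (Engle & Kelly, 2012; Archakov & Hansen, 2024). Fitting the model requires $K$. Anonymous (n.d.) estimates it by a ridge-type ratio of sample eigenvalues. That paper proves consistency for fixed $K$ when $(\log p)^{6/\gamma_1-1}=o(n)$, where $\gamma_1\le1$ is a tail index, and leaves divergent $K$ open, including $K/n\to\infty$. Since the sample correlation matrix has rank at most $n$, the ratio criterion never returns more than $n$ blocks.

Other available results do not settle how far one can go. Eigenvalue tests for short panels (Fortin et al., 2022) allow fixed $n$, but require fewer factors than observations. Exact recovery of the memberships needs $n\gtrsim\log p$ at constant separation (Bunea et al., 2020).

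Given the latent factors, the $p$ variables resemble a sample from a mixture in $\mathbb R^n$. For Gaussian location mixtures, Gassiat & Naulet (2026) and Liu & Zhang (2026) obtain minimax rates for the order over worst-case configurations of close centers, where the cost is exponential in $K$. Anderson et al. (2014) and Regev & Vijayaraghavan (2017) give lower bounds for learning random centers, and Qiao et al. (2022) learn separated centers in low dimension. These results assume a common covariance, whereas here every sample point has its own unknown scale. The nonparametric rank methods of Kasahara & Shimotsu (2014) and Kwon & Mbakop (2021) assume linearly independent components, and their accuracy depends on an unknown singular value.

In this paper, we determine the limits of block number determination under Conditions (C1)–(C3) below. For Gaussian data with arbitrary variances and fixed $n\ge4$, the threshold is $(\log p)^{n-1+o(1)}$ blocks, so each further observation gains a factor of about $\log p$. For an unknown innovation law and fixed $K$, four observations replace the growth condition of Anonymous (n.d.). We also find the order of the minimax sample size for every upper bound on $K$. To our knowledge, these results are new.

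Section 2 gives the model and the lower bound. Section 3 gives the estimators and the minimax sample size, and Section 4 concludes. The proofs are in the Appendix.

## 2 A lower bound for block number determination

### 2.1 Basic notations and definition

Let $\mathbb S_1,\dots,\mathbb S_K$ partition $\{1,\dots,p\}$, with $|\mathbb S_k|=p_k$. The correlation matrix $\boldsymbol R$ has $R_{jj'}=\rho_{kk'}$ for distinct $j\in\mathbb S_k$ and $j'\in\mathbb S_{k'}$. Put $\boldsymbol\Delta=(\rho_{kk'})$, $\boldsymbol\Lambda=\mathrm{diag}(\sigma_1,\dots,\sigma_p)$ and $\omega_k=(1-\rho_{kk})^{1/2}$. We observe $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^p$, and $Y_j=(y_{1j},\dots,y_{nj})^\top$ collects the observations of variable $j$. Fix a constant $c_0\ge8$.

**(C1)** $\mathbf y_i=\boldsymbol\Lambda\boldsymbol R^{1/2}\boldsymbol\epsilon_i$, with the symmetric square root and arbitrary $\sigma_j>0$. The $\epsilon_{ij}$ are i.i.d. with mean 0, variance 1, and $(\mathbb E|\epsilon_{ij}|^q)^{1/q}\le c_0q^{c_0}$ for all $q\ge1$.

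**(C2)** $\lambda_{\min}(\boldsymbol\Delta)\ge1/c_0$ and $\max_k\rho_{kk}\le1-1/c_0$.

**(C3)** $\min_kp_k\ge\max\{2,p/(c_0K)\}$.

Condition (C1) allows discrete and skewed innovations. Condition (C2) separates the blocks by a constant, and (C3) excludes very small blocks. For large $p$ and $c_0$, the model conditions of Theorem 3 of Anonymous (n.d.) imply all three, provided the $\rho_{kk}$ stay away from one, as its Proposition 1 requires. The moment bound then follows from conditional Jensen's inequality, because the diagonal of $\boldsymbol R^{1/2}$ is bounded below.

Let $\mathcal P(\bar K)$ be the class of these models with $K\le\bar K$, and let $\mathcal G(\bar K)$ be its Gaussian subclass. For a class $\mathcal Q$, define
$$\mathrm{Err}_n(\mathcal Q)=\inf_{\hat K}\sup_{\mathcal Q}P(\hat K\ne K),\qquad n^*(\mathcal Q)=\min\{n\ge1:\mathrm{Err}_n(\mathcal Q)\le1/4\}.$$
Gaussian data can be represented as
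$$Y_j=\sigma_j\omega_k(\mu_k+e_j),\qquad j\in\mathbb S_k.\tag{1}$$
Here the $e_j$ are i.i.d. $\mathcal N(0,\boldsymbol I_n)$ and independent of the factors $\mu_k\in\mathbb R^n$. The rows of $(\mu_1,\dots,\mu_K)$ are i.i.d. centered Gaussian vectors. Their covariance has eigenvalues at least $1/c_0$ and diagonal entries at most $c_0$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

### 2.2 Minimax lower bound

**Theorem 1** *For $1\le n\le\log p$ and $2\le K\le\sqrt p$, and an absolute constant $C$,*
$$\mathrm{Err}_n(\mathcal G(K))\ge\frac12-7\left\{\frac1K\Big(\frac{101\log p}{n}\Big)^{n-1}\right\}^{1/2}-\frac Cp.$$
*If $\boldsymbol\Lambda=\boldsymbol I_p$ is imposed, the bound holds with exponent $n$ in place of $n-1$.*

The proof uses only independent blocks with within-block correlation $1/2$. The obstruction is therefore present even when the blocks are strongly separated.

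## 3 Block number determination from few observations

### 3.1 Gaussian data

Fix $n\ge4$. Let $\mathcal H_\ell$ be the space of real spherical harmonics of degree $\ell$ on the unit sphere of $\mathbb R^n$, with dimension $N_\ell\asymp\ell^{n-2}$. Give it the inner product $N_\ell\int fg\,d\theta$, where $d\theta$ is the uniform probability measure. Evaluation at $\theta$ is then represented by a unit vector $u_\ell(\theta)$.

Put $\tau=\lfloor\log p/(\log\log p)^2\rfloor$, $w=\lfloor\sqrt\tau/\log\tau\rfloor$ and $\bar\ell(s)=3\tau/2+w^2s$. From now on $\ell$ ranges over the even integers in $[\tau,2\tau]$. We identify $\theta$ with $-\theta$ and use the distance $\mathrm d(\theta,\theta')=\arccos|\theta^\top\theta'|$. Let
$$a_\ell=\frac{\Gamma((\ell+n)/2)}{2^{\ell/2}\Gamma(\ell+n/2)},\qquad \beta_\ell(s)={}_1F_1\Big(\frac\ell2;\ell+\frac n2;-\frac{e^{2s}}2\Big),\qquad \psi_\ell(s)=e^{-(\ell-\bar\ell(s))^2/(2w^2)}\beta_\ell(s).$$
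In $\mathcal H=\bigoplus_\ell\mathcal H_\ell$, define
$$\hat v=\Big(\frac{e^{-(\ell-3\tau/2)^2/(2w^2)}}{a_\ell\,p}\sum_{j=1}^pu_\ell\big(Y_j/\|Y_j\|\big)\Big)_\ell,\qquad \Psi(x)=\big(\psi_\ell(s)u_\ell(\theta)\big)_\ell ,$$
where $x=(s,\theta)$ ranges over $\mathcal X=\{-\log\tau\le s\le\log\log\tau\}$.

Appendix C defines a deterministic family of *regular* finite subsets of $\mathcal X$, by three properties that random sets typically have. Let $\hat K_H$ be the smallest size of a regular set $\mathcal S$ such that
$$\Big\|\hat v-\sum_{x\in\mathcal S}c_x\Psi(x)\Big\|<p^{-1/4}\quad\text{for some coefficients }c_x\ge p^{-1/8}.\tag{2}$$
Put $\hat K_H=1$ if there is no such set.

**Theorem 2** *Fix $n\ge4$ and $\eta\in(0,1)$, and let $\bar K\le(\log p)^{n-1-\eta}$. Then, as $p\to\infty$,*
$$\sup_{\mathcal G(\bar K)}P(\hat K_H\ne K)\to0 .$$
*The estimator is tuned by $n$, $p$ and $\eta$ only.*

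By Theorem 1, the minimax error is at least $1/2-o(1)$ once $\bar K/(\log p)^{n-1}\to\infty$. Hence the exponent $n-1$ is exact.

### 3.2 Unknown innovation law

Choose integers $g,b\ge1$ with $2g(b+1)\le n$, and put $m=gb$. Form two disjoint subsamples, each consisting of $g$ batches of $b+1$ observations. In each batch, divide the last $b$ values of variable $j$ by the absolute value of the first, with division by zero giving zero. The two subsamples yield vectors $X_j,X'_j\in\mathbb R^m$ that are free of $\sigma_j$.

Let $\kappa(x,x')=\min(x/x',x'/x)$ if $xx'>0$, and $\kappa(x,x')=0$ otherwise. Define the $p\times p$ matrix $\boldsymbol M$ by $M_{jj'}=\prod_{i\le m}\kappa(X_{ji},X_{j'i})$, and define $\boldsymbol M'$ likewise from the $X_j'$. The kernel rank estimator is
$$\hat K_R=\#\{\text{eigenvalues of }p^{-2}\boldsymbol M\boldsymbol M'\text{ that exceed }p^{-1/5}\}.$$
Thresholding an operator's spectrum in this way follows Kwon & Mbakop (2021). Our contribution is the scale-free kernel and a lower bound on the relevant singular value that is uniform over innovation laws.

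**Theorem 3** *There are constants $C_*,C,c>0$, depending only on $c_0$, such that for every integer $D\ge2$ with $C_*mD\log(bD)\le\log p$,*
$$\sup_{\mathcal P(D^m)}P(\hat K_R\ne K)\le Cp^{-c/D}.$$

Since $D\log D\le\log p/C_*$, the bound tends to zero uniformly as $p\to\infty$. For fixed $n\ge4$, take $g=1$ and $b=\lfloor n/2\rfloor-1$. This gives consistency for $K\le(c\log p/\log\log p)^{\lfloor n/2\rfloor-1}$, with $c=c(n,c_0)$. In particular, four observations suffice for every fixed $K$.

### 3.3 Minimax sample size

**Corollary 1** *(i) Let $a>2$ be a fixed non-integer and $\bar K=\lfloor(\log p)^a\rfloor$. Then $n^*(\mathcal G(\bar K))=\lceil a\rceil+1$ for all large $p$.*

*(ii) For all large $p$ and all $2\le\bar K\le p$, with constants depending only on $c_0$,*
$$n^*(\mathcal G(\bar K))\asymp n^*(\mathcal P(\bar K))\asymp1+\frac{\log\bar K}{\log(e\log p/\log\bar K)}.$$
*Part (ii) remains true if $\boldsymbol\Lambda=\boldsymbol I_p$ is imposed.*

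Thus $K/n\to\infty$ is no obstacle. Whenever $\bar K=p^{o(1)}$, counting the blocks takes $o(\log p)$ observations, which is of smaller order than exact recovery of the memberships requires.

## 4 Conclusion and Remarks

Under (C1)–(C3), we found the order of the minimax sample size for counting blocks, and the exact exponent for Gaussian data with fixed $n\ge4$. The results describe information limits. We make no computational claim for $\hat K_H$, and the proofs require very large $p$.

Three questions remain. First, if the variances are confined to a compact subinterval of $(0,\infty)$, our bounds place the Gaussian exponent between $n-1$ and $n$. Second, for an unknown innovation law they place it between $\lfloor n/2\rfloor-1$ and $n-1$. Third, our upper bounds do not cover $n=2,3$.

## References

J. Anderson, M. Belkin, N. Goyal, L. Rademacher, and J. Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. *COLT*, 2014.

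Anonymous. Inferences on covariance matrix with blockwise correlation structure. Manuscript under double-blind review, n.d.

I. Archakov and P. R. Hansen. A canonical representation of block matrices with applications to covariance and correlation matrices. *Review of Economics and Statistics*, 106:1099–1113, 2024.

A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.

F. Bunea, C. Giraud, X. Luo, M. Royer, and N. Verzelen. Model assisted variable clustering: minimax-optimal recovery and algorithms. *Annals of Statistics*, 48:111–137, 2020.

R. Engle and B. Kelly. Dynamic equicorrelation. *Journal of Business & Economic Statistics*, 30:212–228, 2012.

A.-P. Fortin, P. Gagliardini, and O. Scaillet. Eigenvalue tests for the number of latent factors in short panels. arXiv:2210.16042, 2022.

É. Gassiat and Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129, 2026.

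L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38:1672–1689, 2010.

H. Kasahara and K. Shimotsu. Non-parametric identification and estimation of the number of components in multivariate mixtures. *Journal of the Royal Statistical Society B*, 76:97–111, 2014.

C. Kwon and E. Mbakop. Estimation of the number of components of nonparametric multivariate finite mixture models. *Annals of Statistics*, 49:2178–2205, 2021.

X. Liu and H. Zhang. Model selection and parameter estimation for multidimensional Gaussian mixture models with a common covariance matrix. arXiv:2603.19657, 2026.

M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey, and M. Zaheer. A Fourier approach to mixture learning. arXiv:2210.02415, 2022.

O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61:1025–1045, 2008.

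G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48:1981–2007, 2020.

## APPENDIX

## A THREE TECHNICAL LEMMAS

The first lemma uses Maurey's empirical method, in the spirit of Rudelson & Vershynin (2008).

**Lemma 1** *Let $v_1,\dots,v_N$ be unit vectors with Gram matrix $\boldsymbol\Gamma$, and let $0<\gamma\le1\le B$. Suppose that $|\Gamma_{ij}|\le\gamma$ for $i\ne j$, and that*
$$\sum_i\min(|\langle v_i,f\rangle|,\gamma)^2\le B(\gamma^4\|f\|^2+q\gamma^2)\tag{3}$$
*whenever $f$ is a combination of $q$ of these vectors with coefficients of modulus at most $1/\gamma$. If $B\gamma\log^2(eN)$ is below a small absolute constant, then $\|\boldsymbol\Gamma-\boldsymbol I\|_2\le1/2$.*

*Proof.* The hypotheses pass to subfamilies, and adding a vector raises $\|\boldsymbol\Gamma\|_2$ by at most one. By induction we may assume $\|\boldsymbol\Gamma\|_2\le3$. Taking $f=v_j$ in (3) gives $\sum_{i\ne j}\Gamma_{ij}^2\le2B\gamma^2$.

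Let $\mathbb I,\mathbb J$ be disjoint index sets with $|\mathbb J|\le|\mathbb I|$, and let $f=\sum_{j\in\mathbb J}\pm v_j$. Keep each term independently with probability $\gamma$ and divide by $\gamma$. Call the result $\tilde f$, and let $q$ be its number of terms. By Markov's inequality, some realization satisfies
$$q\le4\gamma|\mathbb J|,\qquad\|\tilde f\|^2\le16|\mathbb J|/\gamma,\qquad\sum_{i\in\mathbb I}\langle v_i,f-\tilde f\rangle^2\le8B\gamma|\mathbb J|.$$
For this $\tilde f$, the right side of (3) is at most $20B\gamma^3|\mathbb J|$. Hence $\mathbb I_0=\{i\in\mathbb I:|\langle v_i,\tilde f\rangle|>\gamma\}$ has at most $20B\gamma|\mathbb J|$ elements. Using $\|\boldsymbol\Gamma\|_2\le3$ on $\mathbb I_0$ and the Cauchy–Schwarz inequality on the rest,
$$\sum_{i\in\mathbb I}|\langle v_i,f\rangle|\le3\sqrt{|\mathbb I_0||\mathbb J|}+\sqrt{|\mathbb I|}\Big(\sqrt{20B\gamma^3|\mathbb J|}+\sqrt{8B\gamma|\mathbb J|}\Big)\le C\sqrt{B\gamma|\mathbb I||\mathbb J|}.$$

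Call a unit vector flat if its nonzero entries have equal modulus. By symmetry, we have shown $|x^\top(\boldsymbol\Gamma-\boldsymbol I)y|\le C\sqrt{B\gamma}$ for flat $x,y$ with disjoint supports. As $\boldsymbol\Gamma-\boldsymbol I$ has zero diagonal, a random split of the indices removes disjointness at the cost of a factor 4.

Finally, let a unit vector have ordered moduli $x_{(1)}\ge x_{(2)}\ge\cdots$. It is a combination of flat vectors with total weight $\sum_qx_{(q)}(\sqrt q-\sqrt{q-1})\le\sqrt{\log(eN)}$. Therefore $\|\boldsymbol\Gamma-\boldsymbol I\|_2\le C\sqrt{B\gamma}\log(eN)\le1/2$. ∎

**Lemma 2** *Fix $n\ge4$ and let $1\le J\le\tau^{1/4}$. Let $E^J_\ell(\theta)$ be the span of the derivatives of $u_\ell$ at $\theta$ of orders $0,\dots,J$. For large $\tau$, unit vectors $v\in E^J_\ell(\theta)$ and $v'\in E_\ell^J(\theta')$ satisfy*
$$|\langle v,v'\rangle|\le \frac{CJ^{2n}}{\tau\,\mathrm d(\theta,\theta')}.$$

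*Proof.* Write points of the sphere as $y(t,\xi)=\theta\cos t+\xi\sin t$, with unit $\xi\perp\theta$. The space $\mathcal H_\ell$ has an orthonormal basis of functions $F=\varphi_j(t)H(\xi)$, where $H$ runs through $L^2$-orthonormal harmonics of degree $j\le\ell$ in $\xi$. Those with $j>J$ vanish to order greater than $J$ at $\theta$, so they are orthogonal to $v$. For each of the $O(J^{n-2})$ others,
$$\int H(\xi)u_\ell(y(t,\xi))\,d\xi=\varphi_j(t)F.$$

With $\alpha=(n-2)/2\ge1$, the function $h=\varphi_j\sin^\alpha t$ solves $h''+Qh=0$, where
$$Q(t)=(\ell+\alpha)^2-(j+\alpha)(j+\alpha-1)/\sin^2t.$$
On $[CJ/\tau,\pi/2]$, $Q$ is nondecreasing and at least $\ell^2/2$. There $h^2+h'^2/Q$ is nonincreasing, and Sturm comparison gives a zero of $h'$ in each interval of length $C/\tau$. Since $|h|$ is symmetric about $\pi/2$, it attains its maximum at some $t\le CJ/\tau$. Normalization gives $\max h^2\ge c/N_\ell$, so $|\varphi_j(t)|\ge cJ^{-\alpha}$ at that point.

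Consequently $v=\int u_\ell\,d\nu$ for a signed measure $\nu$ of total variation at most $CJ^{n-2}$, supported within $CJ/\tau$ of $\theta$. The same holds for $v'$. Now $\langle u_\ell(y),u_\ell(y')\rangle=G_\ell(y^\top y')$, where $G_\ell$ is the Gegenbauer polynomial normalized by $G_\ell(1)=1$. It satisfies $|G_\ell(\cos t)|\le C(\ell t)^{-\alpha}$ on $(0,\pi/2]$ (Szegő, 1975, Theorem 7.32.2). This proves the claim when $\tau\,\mathrm d(\theta,\theta')$ exceeds a large multiple of $J$. Otherwise the claim is trivial. ∎

**Lemma 3** *Let $x_1,\dots,x_m$ be independent with densities bounded by a constant. Let $F\neq0$ be a polynomial of degree at most $L$ in each variable, and let $\|F\|$ be the largest modulus of its coefficients. Then*
$$\mathbb E\left\{\frac{\|F\|}{|F(x)|\prod_i(1+|x_i|)^L}\right\}^{1/(2L)}\le C^m.$$

*Proof.* For $m=1$, let $F$ have leading coefficient $a$ and roots $z_j$. Then
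$$\|F\|\le2^L|a|\prod_j\max(1,|z_j|)\le2^L|F(x)|(1+|x|)^L\prod_j\big(1+|x-z_j|^{-1}\big).$$
Apply Hölder's inequality and $\mathbb E(1+|x-z|^{-1})^{1/2}\le C$. In general, let $x^\alpha$ carry the largest coefficient. Integrate over $x_m$ using the univariate bound, and apply induction to the polynomial that multiplies $x_m^{\alpha_m}$. ∎

## B Proof of theorem 1

Step I constructs two priors, and Step II couples them. Matching truncated Hermite expansions is a standard device for mixtures (Wu & Yang, 2020). Here the factors are random and the weights must be independent of them, which we arrange through leverage scores.

**Step I.** Take $\boldsymbol\Delta=\boldsymbol I/2$, so that the $\mu_k$ in (1) are i.i.d. $\mathcal N(0,\boldsymbol I_n)$. Draw $w_1,\dots,w_K$ independently from the density $2\sin^2(\pi t)$ on $[1,2]$. Under the first prior, assign the variables to blocks independently with probabilities proportional to $(w_1,\dots,w_K)$. Under the second, use $(0,w_2,\dots,w_K)$.

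By Chernoff's bound, every block of positive weight has at least $p/(4K)$ members, except with probability $Ke^{-p/(16K)}\le C/p$. We may assume $p\ge64$. Outside the exceptional event, the priors then give models in $\mathcal G(K)$ with $K$ and $K-1$ blocks.

Draw the $\log\sigma_j$ independently and uniformly from $[-L,L]$. As $L\to\infty$, the $\log\|Y_j\|$ can be replaced by independent uniform variables at a vanishing cost in total variation. It therefore suffices to compare the laws of the directions $Y_j/\|Y_j\|$.

**Step II.** The direction of $\mu+e$ has density
$$h_\mu(\theta)=\mathbb E\big\{\exp(\mu^\top e-\|\mu\|^2/2)\mid e/\|e\|=\theta\big\}.$$
Define $\bar h_\mu$ by truncating the Hermite expansion of the exponential at degree $d=\lceil35\log p\rceil$. It integrates to one and is a polynomial of degree at most $d$ on the sphere. Such polynomials form a space of dimension
$$N\le2\binom{n-1+d}{n-1}\le2(101\log p/n)^{n-1}.$$
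Except with probability $1/p$, all $\|\mu_k\|^2$ are at most $10\log p$. For such $\mu$,
$$\|h_\mu-\bar h_\mu\|_{L^2}^2\le\sum_{l>d}\|\mu\|^{2l}/l!\le2^{-d}e^{2\|\mu\|^2}\le p^{-4}.\tag{4}$$

Let $\boldsymbol H$ be the orthogonal projection of $\mathbb R^K$ whose kernel is $\{z:\sum_kz_k\bar h_{\mu_k}=0\}$. Its rank is at most $N$, so exchangeability gives $\mathbb EH_{11}\le N/K$. If $H_{11}\le1/2$, put $t_k=H_{k1}/(1-H_{11})$ for $k\ge2$. Then
$$\bar h_{\mu_1}=\sum_{k\ge2}t_k\bar h_{\mu_k},\qquad\|t\|^2=\frac{H_{11}}{1-H_{11}}\le2H_{11}.$$

The square root of the weight density has a derivative of $L^2$ norm $\pi$. By subadditivity of squared Hellinger distance, shifting $(w_k)_{k\ge2}$ by $w_1t$ changes its law by at most $2\pi\sqrt{2H_{11}}$ in total variation. So, given the factors and $w_1$, we can couple the weights $w'$ of the second prior to $w$ such that
$$\sum_{k\ge2}w_k'\bar h_{\mu_k}=\sum_{k\ge1}w_k\bar h_{\mu_k},$$
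except with probability $2\pi\sqrt{2H_{11}}$. This bound is trivially valid when $H_{11}>1/2$ as well.

When the identity holds, integrating it shows that the total weights agree. By (4), the two laws of the $p$ directions are then within $1/p$ in total variation. The overall distance is thus at most $2\pi\sqrt{2N/K}+2/p$, and the two-point testing bound gives the first claim.

For $\boldsymbol\Lambda=\boldsymbol I_p$, omit the passage to directions. The same argument applies with $N=\binom{n+d}{n}\le(101\log p/n)^n$. ∎

## C Proof of theorem 2

Step I computes the mean of $\hat v$. Steps II and III define regular sets and show that the true set is regular. Steps IV and V show that two regular sets satisfying (2) have equal size.

Constants may depend on $n,\eta,c_0$, and $p$ is large. A quantity is *moderate* if it is bounded by $\exp(C\log^2\tau)$, and $M$ denotes such a bound. A quantity is *negligible* if it is bounded by $\exp(-\tau^c)$. We write $|x-x'|$ for the product Riemannian distance on $\mathcal X$. With $\varepsilon=\eta/2$, we have $K\le\tau^{n-1-\varepsilon}$.

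**Step I.** Extend $H\in\mathcal H_\ell$ to a homogeneous harmonic polynomial. Completing the square and using the mean value property,
$$\mathbb E\{H(\mu+e)\exp(-t\|\mu+e\|^2)\}=(1+2t)^{-\ell-n/2}\exp\{-t\|\mu\|^2/(1+2t)\}H(\mu).$$
Integrate against $t^{\ell/2-1}dt/\Gamma(\ell/2)$ and substitute $z=2t/(1+2t)$. For $\mu=\exp(s)\,\theta$, this gives
$$\mathbb E\,u_\ell\big((\mu+e)/\|\mu+e\|\big)=a_\ell\exp(\ell s)\beta_\ell(s)u_\ell(\theta),$$
where $\beta_\ell(s)=\mathbb E\exp(-Ze^{2s}/2)$ with $Z\sim\mathrm{Beta}(\ell/2,(\ell+n)/2)$.

Put $x_k=(s_k,\theta_k)=(\log\|\mu_k\|,\mu_k/\|\mu_k\|)$. All $x_k$ lie in $\mathcal X$, except with probability $CK(\tau^{-n}+e^{-c\log^2\tau})=o(1)$. On that event,
$$\mathbb E(\hat v\mid\mu)=\sum_kc_k\Psi(x_k),\qquad c_k=\frac{p_k}p\exp\Big(\frac{3\tau s_k}2+\frac{w^2s_k^2}2\Big)\ge e^{-C\tau\log\tau}\ge p^{-1/8}.$$
The conditional mean squared error of $\hat v$ is at most $p^{-1}\sum_\ell a_\ell^{-2}=p^{-1+o(1)}$. So $\{x_1,\dots,x_K\}$ satisfies (2) with probability tending to one.

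We record three facts that hold on $\mathcal X$.

(a) The Beta representation shows that $1/\beta_\ell$ is moderate and that $-\log^2\tau\le\partial_s\log\beta_\ell\le0$.

(b) The hypergeometric series extends $\psi_\ell(s)$ analytically to $\mathrm{Re}\,\ell>0$, where its ratios of rising factorials have modulus at most one. Hence $\psi_\ell$ and its first two $s$-derivatives are moderate for complex $\ell$ within $4w$ of $[\tau,2\tau]$.

(c) In normal coordinates $\xi$ at $\theta$, $u_\ell$ equals $\exp(L_\xi)u_\ell(\theta)$. The rotation generator $L_\xi$ is linear in $\xi$ and has norm at most $\ell\|\xi\|$. So the first two derivatives of $\Psi$ are moderate. Moreover, if $\tau^c\le\varrho\le\sqrt\tau$, any Taylor polynomial of $u_\ell$ of degree at least $\varrho^2$ has negligible $C^1$ error on the ball of radius $\varrho/\tau$.

**Step II.** Set
$$r=\lceil3n/\varepsilon\rceil,\quad I=2r^2,\quad\varrho_0=\lceil\tau^\delta\rceil,\quad\varrho_{i+1}=\varrho_i^{4n+2},\quad J=\varrho_I,\quad\gamma=1/\varrho_0 .$$
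Here $\delta=\delta(n,\eta)>0$ is small enough that $J^{10n}\le\tau^{\varepsilon}$.

Partition the degrees into *windows* $W$, each consisting of between $w$ and $2w$ consecutive even integers. Let
$$\mathcal E(\theta,W)=\mathrm{span}\big\{(\ell^i\partial^\alpha u_\ell(\theta))_{\ell\in W}:0\le i\le J,\ |\alpha|\le J\big\}.$$
This space does not depend on the chart, and its dimension is at most $(J+1)^n$. Call $W$ *near* $x=(s,\theta)$ if it is within $Jw$ of $\bar\ell(s)$. Let $P_x$ be the projection onto the sum of the spaces $\mathcal E(\theta,W)$ over windows near $x$. We claim that
$$\int_{\mathcal X}\|P_xf\|^2\,ds\,d\theta\le J^{n+4}\tau^{1-n}\|f\|^2\qquad(f\in\mathcal H).\tag{5}$$

To prove this, take $v\in\mathcal E(\theta,W)$. The inner products of derivatives of $u_\ell$ at $\theta$ are fixed combinations of
$$G_\ell^{(j)}(1)=\prod_{0\le i<j}\frac{(\ell-i)(\ell+n-2+i)}{n-1+2i},\qquad j\le2J.$$
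So $\|v_\ell\|^2$ is a polynomial in $\ell$ of degree at most $6J$. By Markov's inequality for derivatives of polynomials, it is at least half its maximum at $cw/J^2$ or more degrees in $W$. Hence $\|v_\ell\|^2\le CJ^2\|v\|^2/w$.

The average over $\theta$ of the projection onto $\mathcal E(\theta,W)$ commutes with rotations. By Schur's lemma, it acts as a scalar on each $\mathcal H_\ell$ with $\ell\in W$. Taking traces bounds this scalar by $CJ^{n+2}/(wN_\ell)$. Each window is near $x$ for a set of $s$ of length at most $CJ/w$. Summing over windows proves (5).

Call $\Psi(x)$ and $\{\Psi(x)-\Psi(x')\}/|x-x'|$ *elementary vectors*. Let $\mathcal F_q$ be the set of combinations of $q$ elementary vectors with coefficients of modulus at most $\exp(\log^3\tau)$. A set $\mathcal S\subset\mathcal X$ with $|\mathcal S|\le\tau^{n-1}$ is **regular** if it has the following properties.

(R1) The directions of its points are at mutual distance at least $\tau^{-2}$.

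(R2) No ball of radius $\tau^{-1+\varepsilon/(2n)}$ contains more than $r$ of these directions.

(R3) For all $1\le q\le\tau^n$ and $f\in\mathcal F_q$,
$$\sum_{x\in\mathcal S}\min(\|P_xf\|,\gamma)^2\le\gamma^4\|f\|^2+q\gamma^2\log^4\tau .$$

**Step III.** Write $\mu_k=m_k+c_0^{-1/2}z_k$, where the $z_k$ are i.i.d. standard Gaussian and independent of the $m_k$. Condition on the $m_k$ and discard any points outside $\mathcal X$. The $x_k$ are then independent, with densities on $\mathcal X$ at most $\zeta=C\log^n\tau$. Union bounds show that (R1) and (R2) fail with probabilities at most
$$CK^2\zeta\tau^{-2(n-1)}=o(1)\qquad\text{and}\qquad K\big(CK\zeta\tau^{1-n+\varepsilon/2}\big)^r=o(1).$$

For fixed $f$, (5) bounds the mean of the sum in (R3) by $\gamma^5\|f\|^2$. Each summand lies in $[0,\gamma^2]$. By Chernoff's bound, the sum exceeds $2\gamma^5\|f\|^2+\frac12q\gamma^2\log^4\tau$ with probability at most $\exp(-\frac12q\log^4\tau)$.

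A difference quotient of $\Psi$ is an average of its derivative along a geodesic. It therefore has a moderate Lipschitz constant as a function of the starting point, direction and length. Consequently $\mathcal F_q$ has a $\tau^{-2n}$-net of size $\exp(Cq\log^3\tau)$. Passing to the net changes the sum by at most $2K\tau^{-2n}$. A union bound over the nets and over $q$ gives (R3) with probability tending to one.

**Step IV.** Let $\mathcal S$ and $\mathcal S'$ be regular sets that satisfy (2). Subtracting the two fits gives signed coefficients on their disjoint union with
$$\Big\|\sum_xc_x\Psi(x)\Big\|\le2p^{-1/4},\qquad|c_x|\ge p^{-1/8}.\tag{6}$$

Join two points if their directions are within $J/\tau$. By (R2), each connected component has at most $2r$ points. For each component, choose a level $0\le i<I$ such that no distance between its directions lies in $(\varrho_i/\tau,\varrho_{i+1}/\tau]$. Having directions within $\varrho_i/\tau$ is then an equivalence relation on the component, and we call its classes *clusters*. Two distinct clusters of levels $i\le i'$ have directions more than $\varrho_{i'+1}/\tau$ apart.

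Call $x\in\mathcal S$ and $x'\in\mathcal S'$ *partners* if their directions are within $\tau^{-2}/3$. By (R1), a point has at most one partner, and partners share a cluster. Fix a cluster $\mathcal C$ and put $v_{\mathcal C}=\sum_{x\in\mathcal C}c_x\Psi(x)$. We show that
$$\begin{aligned}|c_x|&\le M\|v_{\mathcal C}\|&&\text{if }x\in\mathcal C\text{ has no partner},\\|c_x+c_{x'}|+|c_x||x-x'|&\le M\|v_{\mathcal C}\|&&\text{if }x,x'\in\mathcal C\text{ are partners}.\end{aligned}\tag{7}$$

Let $x=(s,\theta)$, and let $y_1,\dots,y_q$ be at most $2r$ directions different from $\theta$. A random choice gives a unit vector $e_3\perp\theta$ with $|e_3^\top y_j|\ge c\,\mathrm d(y_j,\theta)$ for all $j$. Since $n\ge4$, we can complete it to an orthonormal family $\theta,e_2,e_3,e_4$. Put $z(y)=(\theta+\mathrm ie_2)^\top y$ and $z'(y)=(e_3+\mathrm ie_4)^\top y$, and let
$$H=z^{\ell-q}\prod_{j=1}^q\Big\{z-\frac{z(y_j)}{z'(y_j)}z'\Big\}.$$
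This homogeneous polynomial is holomorphic in $(z,z')$, hence harmonic. It equals one at $\theta$, vanishes at each $y_j$, and has norm at most $\tau^C\prod_j\mathrm d(y_j,\theta)^{-1}$. We pair it with the $\ell$-th component of $v_{\mathcal C}$.

If $x$ has no partner, let the $y_j$ be all other directions in $\mathcal C$. This gives $|c_x|\psi_\ell(s)\le\tau^C\|v_{\mathcal C}\|$. For $\ell$ within $w$ of $\bar\ell(s)$, $1/\psi_\ell(s)$ is moderate by (a). The first line of (7) follows.

If $x$ has a partner $x'=(s',\theta')$, the same choice gives
$$\mathrm d(\theta,\theta')|c_x|\psi_\ell(s)\le\tau^C\|v_{\mathcal C}\|,\tag{8}$$
which is trivial when $\theta=\theta'$. The same bound holds with $x$ and $x'$ exchanged. Now omit $\theta'$ from the $y_j$. Then $|H(\theta')-1|\le\tau^C\mathrm d(\theta,\theta')$, and so
$$|c_x\psi_\ell(s)+c_{x'}\psi_\ell(s')|\le\tau^C\|v_{\mathcal C}\|.$$

Choose degrees $\ell_1,\ell_2$ within $w$ of $\bar\ell(s)$ with $\ell_2-\ell_1\ge w$, and put $t_i=\psi_{\ell_i}(s')/\psi_{\ell_i}(s)$. Then $|c_x+t_ic_{x'}|\le M\|v_{\mathcal C}\|$ for $i=1,2$. By (a),
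$$\partial_s\log(\psi_{\ell_2}/\psi_{\ell_1})\ge w-\log^2\tau\ge1,$$
so $\min_it_i/\max_it_i\le e^{-|s-s'|}$. Eliminating $c_{x'}$ yields $|c_x|(1-e^{-|s-s'|})\le M\|v_{\mathcal C}\|$. Together with (8) and $|s-s'|\le2\log\tau$, this gives $|c_x||x-x'|\le M\|v_{\mathcal C}\|$, and likewise for $c_{x'}$. Finally $|t_1-1|\le M|s-s'|$, which bounds $|c_x+c_{x'}|$ and proves (7).

It follows from (7) that, for every vector-valued function $F$,
$$\Big\|\sum_{x\in\mathcal C}c_xF(x)\Big\|\le M\|v_{\mathcal C}\|\Big(\max_{\mathcal C}\|F\|+\mathrm{Lip}_{\mathcal C}F\Big).\tag{9}$$

**Step V.** We apply Lemma 1 to the vectors $\bar v_{\mathcal C}=v_{\mathcal C}/\|v_{\mathcal C}\|$, omitting clusters with $v_{\mathcal C}=0$.

Take two distinct clusters, and let $\varrho$ be the scale $\varrho_i$ of the higher level. Apply (9) to the Taylor remainder in (c), multiplied by $\psi_\ell(s)$. Each of the two unit vectors is then within a negligible distance of $\bigoplus_\ell E_\ell^{\varrho^2}(\theta)$, where $\theta$ is a direction in its own cluster. By Lemma 2, their inner product has modulus at most $C\varrho^{4n}/\varrho^{4n+2}$ plus a negligible term. This is at most $\gamma$.

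It remains to check (3). Fix $\mathcal C$, and assign each window to a point of $\mathcal C$ that it is near, if there is one.

Suppose $W$ is assigned to $(s,\theta)$. Replace $\psi_\ell$ by its degree $J$ Taylor polynomial in $\ell$ at the center of $W$. Replace $u_\ell$ by its degree $J$ Taylor polynomial at $\theta$. The product takes values in $\mathcal E(\theta,W)$. By (b), Cauchy's estimates and (c), its $C^1$ error is negligible at all points of $\mathcal X$ whose direction is within $\varrho_{I-1}/\tau$ of $\theta$. By (9), the $W$-component of $\bar v_{\mathcal C}$ is within a negligible distance of $\mathcal E(\theta,W)$.

Suppose $W$ is unassigned. The $W$-component of $\Psi$ and its derivative are negligible wherever $\bar\ell(s)$ is more than $Jw/2$ from $W$. This region contains the $1/w$-neighborhood of $\mathcal C$. By (9), the $W$-component of $\bar v_{\mathcal C}$ is negligible.

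Combining the two cases, for all $f\in\mathcal H$,
$$|\langle\bar v_{\mathcal C},f\rangle|\le\sum_{x\in\mathcal C}\|P_xf\|+e^{-\tau^c}\|f\|.$$
By (7), each $\bar v_{\mathcal C}$ is a combination of at most $2r$ elementary vectors with moderate coefficients. So every $f$ considered in Lemma 1 belongs to $\mathcal F_{2rq}$, where $2rq\le\tau^n$. Applying (R3) to $\mathcal S$ and $\mathcal S'$ gives (3) with $B=C\log^4\tau$. Lemma 1 and (6) now yield
$$\sum_{\mathcal C}\|v_{\mathcal C}\|^2\le2\Big\|\sum_{\mathcal C}v_{\mathcal C}\Big\|^2\le8p^{-1/2}.$$

If some point had no partner, (7) would give $p^{-1/8}\le Mp^{-1/4}$. This is false, because $M=p^{o(1)}$. Hence $|\mathcal S|=|\mathcal S'|$. By Steps I and III, $\hat K_H=K$ with probability tending to one, uniformly over $\mathcal G(\bar K)$. ∎

## D Proof of theorem 3

Step I couples the data to a model with Gaussian factors. Step II compares the estimator with the rank of an operator $T$, and Step III bounds the $K$-th singular value of $T$. Taking $C_*$ large, we may assume that $p$ is large, $m\le\log p$ and $K\le p^{1/100}$.

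**Step I.** Put $\boldsymbol P=\mathrm{diag}(\sqrt{p_k})$, $\boldsymbol\Omega=\mathrm{diag}(\omega_k)$ and $\boldsymbol B=\boldsymbol\Omega^{-1}\boldsymbol P^{-1}(\boldsymbol{P\Delta P}+\boldsymbol\Omega^2)^{1/2}$. Let $\xi_{ik}=p_k^{-1/2}\sum_{j\in\mathbb S_k}\epsilon_{ij}$. Computing $\boldsymbol R^{1/2}$ on blockwise constant vectors and on their orthogonal complement gives
$$x_{ij}:=\frac{y_{ij}}{\sigma_j\omega_k}=(\boldsymbol B\xi_i)_k-p_k^{-1/2}\xi_{ik}+\epsilon_{ij},\qquad j\in\mathbb S_k.$$
The matrix $\boldsymbol{BB}^\top$ has eigenvalues at least $1/c_0$ and diagonal entries at most $c_0$.

We make two couplings, independently for each $(i,k)$. First, the mean central limit theorem (Goldstein, 2010) couples $\xi_{ik}$ to a standard normal $z_{ik}$ with $\mathbb E|\xi_{ik}-z_{ik}|\le\mathbb E|\epsilon_{11}|^3/\sqrt{p_k}$. We generate $z_{ik}$ from $\xi_{ik}$ and independent randomness.

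Second, draw a fresh sample of size $p_k$ from the innovation law $G$. Arrange it in the same rank order as $(\epsilon_{ij})_{j\in\mathbb S_k}$, breaking ties at random, and call it $(\epsilon^*_{ij})$. Ranks are independent of order statistics, so the $\epsilon^*_{ij}$ are i.i.d. and independent of the $z_{ik}$. Comparing the two empirical distribution functions gives
$$\mathbb E|\epsilon_{ij}-\epsilon_{ij}^*|\le\sqrt{2/p_k}\int\sqrt{G(1-G)}\le Cp_k^{-1/2}.$$

Set $\mu_{ik}=(\boldsymbol Bz_i)_k$ and $x^*_{ij}=\mu_{ik}+\epsilon_{ij}^*$. Then $\mathbb E|x_{ij}-x^*_{ij}|\le CK/\sqrt p$, and $x^*_{ij}$ has a bounded density. Splitting according to whether $|x_{ij}^*|\le(K/\sqrt p)^{1/2}$ gives
$$\mathbb E\{1-\kappa(x_{ij},x^*_{ij})\}\le\mathbb E\min\big(1,|x_{ij}-x_{ij}^*|/|x_{ij}^*|\big)\le C(K/\sqrt p)^{1/2}.\tag{10}$$

**Step II.** In $L^2(\mathbb R^m,\prod_idt_i/|t_i|)$, define
$$\phi_y(t)=\prod_i\sqrt2\,(t_i/y_i)\mathbf 1_{\{0<t_i/y_i\le1\}},$$
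with $\phi_y=0$ if some $y_i=0$. Then $\langle\phi_y,\phi_{y'}\rangle=\prod_i\kappa(y_i,y'_i)$. So $\hat K_R$ counts the singular values of $\hat T=p^{-1}\sum_j\phi_{X_j}\otimes\phi_{X_j'}$ above $p^{-1/10}$.

Let $\hat T^*$ be the same operator computed from the $x^*_{ij}$. Given the factors, its terms are independent and its mean is
$$T=\sum_k(p_k/p)\,\Phi_k\otimes\Phi_k',$$
where $\Phi_k$ and $\Phi'_k$ are the conditional means of the two feature vectors in block $k$. Since $\kappa(x/|z|,x'/|z'|)\ge\kappa(x,x')\kappa(z,z')$, (10) gives
$$\mathbb E\|\hat T-T\|_{HS}\le C\sqrt m\,(K/\sqrt p)^{1/4}+p^{-1/2}\le Cp^{-1/9}.$$
Thus $\|\hat T-T\|_{HS}<p^{-1/10}$, except with probability $Cp^{-1/90}$.

We use the leave-one-out distance, as in Bhaskara et al. (2014). Suppose each $\Phi_k$ is at distance at least $p^{-1/30}$ from the span of the others, and likewise for the $\Phi'_k$. Both families then have least singular value at least $K^{-1/2}p^{-1/30}$. So $T$ has rank $K$, and its $K$-th singular value is at least $c_0^{-1}K^{-2}p^{-1/15}>2p^{-1/10}$. Weyl's inequality then gives $\hat K_R=K$.

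**Step III.** Fix $k$ and the first subsample. Let $x_i$ and $a_i$ be the factor values of block $k$ in the numerator and denominator of ratio $i$, so that $a_i$ is constant within a batch. Condition on $a$ and on the factors of all other blocks. The span $V$ of the other $\Phi_l$ is then fixed. The $x_i$ are independent normal variables with variances at least $1/c_0$.

Let $W\in\mathbb R^m$ be the random vector of denominators. For almost every $a$, its entries are positive almost surely. With coordinatewise operations, $\Phi_k=\mathbb E\phi_{(x+\epsilon)/W}$, where the expectation is over $\epsilon$ and $W$.

The dilations $U_W:\phi_y\mapsto\phi_{Wy}$ are commuting unitary operators, so $A=\mathbb EU_W$ is normal. Hence there is a contraction $O$, depending only on $a$, with $OA^*=A$. It turns division into multiplication:
$$O\Phi_k=\mathbb E\phi_{W(x+\epsilon)},\qquad\mathrm{dist}(\Phi_k,V)\ge\mathrm{dist}(O\Phi_k,OV).$$

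Put $L=D+1$. For $\alpha\in\{2,\dots,L\}^m$, the function $h_\alpha(t)=\prod_i(\alpha_i+1)t_i^{\alpha_i}/\sqrt2$ integrates against $\phi_y$ to $y^\alpha$. Let $\chi(t)=\prod_i(1+|t_i|)^{2L+1}$, and let $S>1$ be a deterministic level chosen below. Since $\dim OV<D^m$, there are coefficients with $\max|c_\alpha|=1$ such that
$$h=\mathbf 1_{\{\chi\le S\}}\sum_\alpha c_\alpha h_\alpha\ \perp\ OV.$$
From $\mathbf 1_{\{\chi\le S\}}\le S/\chi$ we get $\|h\|\le\sqrt S\,D^{Cm}$. From $\mathbf 1_{\{\chi>S\}}\le\chi/S$, truncation changes the integral of $h_\alpha$ against $\phi_y$ by at most $|y^\alpha|\chi(y)/S$. Put
$$Z=\prod_i(1+|x_i|)(1+|a_i|),\qquad F(x)=\sum_\alpha c_\alpha\,\mathbb E(W^\alpha)\,\mathbb E(x+\epsilon)^\alpha .$$
The moment bound in (C1) then gives
$$|\langle h,O\Phi_k\rangle-F(x)|\le(bD)^{CmD}Z^{3L+1}/S.\tag{11}$$

Next we bound $\|F\|$ from below. Each denominator has second moment at least one, so $\mathbb EW^\alpha\ge1$. On univariate polynomials of degree at most $L$, the map $f\mapsto\mathbb Ef(\cdot+\epsilon)$ has inverse $\sum_{j\le L}\nu_j\partial^j$. Here $\sum_j\nu_jt^j$ is the formal reciprocal of $\sum_j\mathbb E(\epsilon^j)t^j/j!$, and its recursion with (C1) gives $|\nu_j|\le D^{Cj}$ for $j\le L$. Applying this inverse in each coordinate shows that $\|F\|\ge D^{-CmD}$.

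Unconditionally, $\mathbb EZ\le(Cb)^m$. Let $u\ge m\log(bD)$. By Lemma 3 and Markov's inequality, outside an event of probability $2(Cb)^me^{-u}$,
$$Z\le e^u\qquad\text{and}\qquad|F(x)|\ge D^{-CmD}e^{-3Lu}.$$
For a constant $C_1=C_1(c_0)$, we then have $|F(x)|\ge e^{-C_1Du}$, while the right side of (11) is at most $e^{C_1Du}/S$. Taking $S=2e^{2C_1Du}$ gives
$$\mathrm{dist}(\Phi_k,V)\ge|\langle h,O\Phi_k\rangle|/\|h\|\ge e^{-C_2Du},\qquad C_2=C_2(c_0).$$

Choose $u=\log p/(30C_2D)$. For large $C_*$, both $u\ge m\log(bD)$ and $K(Cb)^m\le e^{u/2}$ hold. A union bound over the blocks and the two subsamples gives the distances required in Step II, except with probability $4e^{-u/2}$. This proves the theorem. ∎

## E Proof of corollary 1

For (i), Theorem 2 applies at $n=\lceil a\rceil+1\ge4$. Every smaller $n$ has $n-1<a$ and is excluded by Theorem 1. For (ii), put $\lambda=\log p/\log\bar K\ge1$. Step I gives the lower bound and Step II the upper bound.

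**Step I.** Let $n=\lfloor c\log\bar K/\log(e\lambda)\rfloor$ with $c$ small. There is nothing to prove if $n=0$. Otherwise $\bar K\ge e^{1/c}$. Since $t\log(101\log p/t)$ increases on $(0,\log p]$,
$$n\log(101\log p/n)\le c\{2+\log(101/c)\}\log\bar K\le\tfrac16\log\bar K.$$
Apply the unit variance form of Theorem 1 with $K=\min(\bar K,\lfloor\sqrt p\rfloor)\ge\bar K^{1/3}$. The error is at least $1/2-7\bar K^{-1/12}-C/p>1/4$. Since $\mathrm{Err}_n$ is nonincreasing in $n$, we get $n^*>n$.

**Step II.** Suppose $\lambda$ exceeds a large constant. Take $b=1$, $D=\lceil\sqrt\lambda\rceil$ and $g=m=\lceil\log\bar K/\log D\rceil$. Then $D^m\ge\bar K$ and
$$mD\log D\le\lambda^{-1}D(1+2\log D)\log p\le\log p/C_*.$$
By Theorem 3, $4m$ observations suffice, and $4m$ has the claimed order.

For bounded $\lambda$, we must show that $C\log p$ observations suffice. By (C1), $\mathrm{Var}(y_{ij}y_{il})\le C\sigma_j^2\sigma_l^2$. Estimate each covariance by the median of $C\log p$ means over subsamples of constant size, and normalize. By Chebyshev's and Hoeffding's inequalities, this gives $\max_{j,l}|\hat R_{jl}-R_{jl}|\le1/(5c_0)$ with probability at least $1-1/p$.

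Following the covariance difference rule of Bunea et al. (2020), group $j$ with $j'$ when
$$\max_{l\ne j,j'}|\hat R_{jl}-\hat R_{j'l}|<1/(2c_0).$$
The population version of this maximum is zero within a block. Across blocks $k\neq k'$ it is at least $1/c_0$, because $(\rho_{kk}-\rho_{kk'})+(\rho_{k'k'}-\rho_{kk'})\ge2/c_0$ and each block has at least two members. The rule therefore recovers the partition, and hence $K$. ∎
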